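# THE LENGTH OF BOUND IMPROVING SEQUENCES FOR NONLINEAR BINARY PROBLEMS WITH PERTURBED COSTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We estimate, instance by instance, the number T of bounds computed by the variable splitting algorithm of Bárcia and Coelho, started from the continuous relaxation. Fix convex constraints on n binary variables that admit a binary solution. Draw the costs independently and uniformly from intervals of length σ in [−1,1], where 1/n ≤ σ ≤ 1. With high probability, ln T is within O(√(n/σ) ln³n) of the largest entropy of a relaxed solution that costs no more than the optimum. The error term is optimal up to its logarithmic factor. Under an interior point condition, a similar estimate holds for arbitrarily small random perturbations of integer costs. For a quadratic constraint we also obtain the best exponent attainable by changing the diagonal.

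## 1. INTRODUCTION

The subject of this paper is the speed of the bound improving sequence algorithm (BISA) in the form proposed by Bárcia and Coelho (1987). They prove finite convergence and reduce each iteration for a quadratic constrained binary problem to linear knapsack and convex subproblems. Their method needs two preparations: the costs are perturbed to remove ties, and the diagonal of the quadratic form is changed to make it convex.

We show how far finite convergence can be improved when the perturbation is random. Let H* be the maximum of

$$h(y)=-\sum_i\,[\,y_i\ln y_i+(1-y_i)\ln(1-y_i)\,]$$

over the relaxed solutions y that cost no more than the binary optimum. For any fixed feasible convex constraints, and costs drawn as in the abstract,

$$H^*-O(\sqrt{n/\sigma}\,\ln^3n)\le \ln T\le H^*+O(\ln n)$$

with probability 1−O(1/n). The constraints need not be random, their number is unrestricted, and equations are allowed.

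Section 2 proves this estimate, shows that its error term is nearly optimal, and treats perturbations that only break ties. Section 3 deals with the choice of the diagonal. It includes a problem with one convex quadratic constraint on which, under random tie breaking, every choice needs 2ⁿ/poly(n) iterations with high probability. Section 4 contains some final remarks.

## 2. LENGTH OF THE SEQUENCE FOR CONVEX CONSTRAINED PROBLEMS

BISA was introduced for linear problems by Bárcia (1985, 1987) and developed by Bárcia and Holm (1988) and Bárcia and Jörnsten (1990). The finiteness proof of Bárcia and Coelho (1987, Theorem 9) counts objective values, and we know of no sharper published estimate. For branch-and-bound, Jeroslow (1974) gave an exponential example. Dey, Dubey and Molinaro (2020) gave upper bounds for random problems by counting points of small reduced cost, and Theorem 1 uses a count in the same spirit.

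Dyer, Füredi and McDiarmid (1992) showed that entropy governs the convex hull of independent random binary points. We need instead the binary points in a thin slab, which are dependent, and their hull must meet a set that may have no interior. Theorem 3 is a second moment calculation of a kind familiar from number partitioning. Theorem 6 adapts the growth arguments for subset sums of Erdős and Heilbronn (1964) and Lueker (1998).

Let Bⁿ = {0,1}ⁿ, and let P ⊂ [0,1]ⁿ be a compact convex set containing a binary point. The problem and its relaxation are

$$z^*=\min\{cx: x\in P\cap B^n\},\qquad z_0=\min\{cy:y\in P\}.$$

Variable splitting gives $l_{k+1}=F(l_k)$, where

$$F(l)=\sup_u\Big[\min\{(c+u)x: x\in B^n,\ cx\ge l\}+\min\{-uy:y\in P\}\Big].$$

Each dual is solved exactly. By the minimax theorem,

$$F(l)=\min\big\{cy: y\in P\cap \mathrm{Conv}\{x\in B^n:cx\ge l\}\big\}.\tag{1}$$

Thus F is nondecreasing, and l ≤ F(l) ≤ z* for l ≤ z*. We start at l₀ = z₀. A smaller start adds at most one term.

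For z₀ ≤ z ≤ z*, define

$$T(z)=1+\min\{k:l_k\ge z\},\qquad G(z)=\{y\in P:cy\le z\},\qquad H(z)=\max_{G(z)}h.$$

Write T = T(z*) and H* = H(z*). Both h and H are concave and nonnegative.

Let $\mu_y$ be the product distribution on Bⁿ with mean y, and let $m_i(y)=\min(y_i,1-y_i)$. Coordinate i has entropy at most $m_i\ln(e/m_i)\le 1/n+m_i\ln n$. Hence, also for any subset of the coordinates,

$$h(y)\le 1+\ln n\sum_i m_i(y).\tag{2}$$

Lebesgue measure is denoted by |·|. All constants C and O(·) are absolute, and n is sufficiently large. Let Δ be the least difference between the costs of two distinct binary points.

**Theorem 1:** If Δ > 0, then, with H = H(z),

$$T(z)\le 2+e^{H+1}\big[(H+1)\ln(\|c\|_1/\Delta)+3\big].$$

**Proof:** Let y* maximize h on G(z). Entropy has infinite slope at 0 and 1, so G(z) lies in the smallest face of the cube containing y*. On the binary points of that face, $-\ln\mu_{y^*}$ agrees with the tangent affine function L of h at y*. By optimality, L ≤ H on G(z). The set V of binary points of the face with L ≤ H+1 has at most $e^{H+1}$ elements.

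Suppose F(l) < z. The minimizer in (1) is the mean of a random binary point X of the face with cX ≥ l. By Markov's inequality, X ∈ V with probability at least 1/(H+1). If v(l) is the least cost in V that is at least l, then

$$F(l)-l\ge (v(l)-l)/(H+1).$$

So, while $v(l_k)$ keeps a value v, the difference $v-l_k$ contracts by the factor 1−1/(H+1). It starts at no more than ‖c‖₁. Once it is below Δ, the next bound is at least v. Moreover F(v) > v if v < z*, because the only point of cost v in the hull in (1) is an infeasible binary point. Each v therefore accounts for at most (H+1)ln(‖c‖₁/Δ)+3 steps. ∎

For independent costs uniform on intervals of length σ, a union bound over the nonzero vectors in {0,±1}ⁿ gives

$$\Pr[\Delta\ge\sigma3^{-n}/(2n)]\ge1-1/n.\tag{3}$$

The lower bounds will come from the polytopes

$$K(l,\delta)=\mathrm{Conv}\{x\in B^n:l\le cx\le l+\delta\}.$$

**Theorem 2:** If K(l,δ) meets P for all l in a measurable set E ⊂ [z₀,z), then T(z) ≥ 1+|E|/δ.

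**Proof:** For $l\in E\cap[l_k,l_{k+1})$ we have $l_{k+1}\le F(l)\le l+\delta$. Each step thus passes a part of E of measure at most δ. ∎

Let $\chi_a=a^{-1}1_{[0,a]}$. The next result compares a very thin slab with a wider one.

**Theorem 3:** Let c = c′+εξ, with c′ fixed and ξ uniform on [0,1]ⁿ. Let ν: Bⁿ → ℝ satisfy Σ|ν| ≤ 2 and max|ν| ≤ α. Put $f_a(l)=\sum_x\nu(x)\chi_a(cx-l)$. For 0 < δ ≤ ρ,

$$\mathbb E\|f_\delta-f_\rho\|_2^2\le 2(n+1)\alpha/\delta+16\rho/\varepsilon^2.$$

**Proof:** Let Γ be the autocorrelation of $\chi_\delta-\chi_\rho$. It is supported in [−ρ,ρ] and satisfies |Γ| ≤ 1/δ, ∫Γ = 0 and ∫|Γ| ≤ 4. The squared norm equals

$$\sum_{x,x'}\nu(x)\nu(x')\,\Gamma(c(x-x')).$$

Pairs differing in at most one coordinate contribute at most 2(n+1)α/δ. For any other pair, the density of c(x−x′) is an average of triangular densities with Lipschitz constant ε⁻². The expectation of Γ(c(x−x′)) is then at most 4ρ/ε² in absolute value. ∎

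This is already enough for perturbations that only break ties, provided there is some room inside P.

**Theorem 4:** Let $\bar c\ne0$ be an integer vector with $|\bar c_i|\le W$ and binary optimum $\bar z$, and put N = nW. Let $c=\bar c+\sigma\xi$, with ξ uniform on [0,1]ⁿ and 0 < σ ≤ 1/(2n). Each of the following holds with probability at least 1−1/n.

(a) Fix y ∈ [0,1]ⁿ. If every point p of the cube with $\|p-y\|_2\le8\sqrt{\ln N}$ lies in P and has $\bar cp\le\bar z-1$, then $T\ge N^{-42}e^{h(y)}$.

(b) Suppose $P=\tilde P\cap[0,1]^n$ with $\tilde P$ convex. If $\tilde P\cap\{\bar cy\le\bar z\}$ contains a Euclidean ball of radius r centred in the cube, then

$$\ln T\ge(1-10\sqrt{\ln N}/r)\,H^*-42\ln N.$$

**Proof:** (a) Put $\rho=\sigma N^{-20}$ and $\delta=\sigma N^{20}e^{-h(y)}$. The claim is trivial unless δ ≤ ρ. Let ν be $\mu_y$ restricted to the points of probability at most $e^{1-h(y)}$. Under $\mu_y$, the variable $-\ln\mu_y(X)$ has mean h(y) and variance at most n. Cantelli's inequality gives Σν ≥ 1/(n+1).

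Apply Theorem 3 to ν and to the components of (x−y)ν(x). Call the resulting scalar and vector functions $f_a$ and $g_a$, and set

$$D(l)=|f_\delta(l)-f_\rho(l)|+\|g_\delta(l)-g_\rho(l)\|_1.$$

Since $\bar cx$ takes at most N+1 values, these functions are supported on a set of measure at most 4N²σ. By Cauchy–Schwarz, $\mathbb E\int D=O(N^{-7.5})$. So ∫D ≤ N⁻⁶ with probability at least 1−1/n.

Call l good if $f_\rho(l)\ge N^{-4}/\sigma$ and $D(l)\le f_\rho(l)/2$. The other values contribute at most 4N⁻²+2N⁻⁶ to $\int f_\rho=\sum\nu$. As $f_\rho\le1/\rho$, the good values have measure at least ρ/(2n+2).

For good l, the vector $g_\rho(l)/f_\rho(l)$ is the mean of X−y conditioned on an event of $\mu_y$-probability at least N⁻²⁴. For a unit vector w, Hoeffding's lemma gives $\mathbb Ee^{tw(X-y)}\le e^{t^2/8}$. By Jensen's inequality the conditional mean has norm at most $\sqrt{12\ln N}$. Hence

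$$\|g_\delta(l)/f_\delta(l)\|_2\le2\sqrt{12\ln N}+1\le8\sqrt{\ln N}.$$

The point $y+g_\delta(l)/f_\delta(l)$ of K(l,δ) therefore lies in P and costs less than z*. In particular z₀−δ ≤ l < z*. Theorem 2 gives T ≥ ρ/((2n+2)δ), which proves (a).

(b) We may assume $\theta=10\sqrt{\ln N}/r\le1$. Let ŷ maximize h on $P\cap\{\bar cy\le\bar z+1\}$, a fixed set that contains G(z*). Move ŷ the fraction θ of the way to the centre of the ball, and call the result y. Then h(y) ≥ (1−θ)H*. The ball of radius $10\sqrt{\ln N}$ about y lies in $\tilde P\cap\{\bar cy\le\bar z+1\}$. Since $\|\bar c\|_2\ge1$, part (a) applies to y. ∎

We now drop every assumption on the interior of P. For the rest of this section the costs follow the model below.

**(M)** The $c_i$ are independent, and each is uniform on a given interval of length σ in [−1,1], where 1/n ≤ σ ≤ 1. The set P does not depend on c.

A slab must now reproduce a prescribed mean almost exactly. The plan is to sample most coordinates independently and to use a few others to absorb the error in cost. Those few will depend on c, so we must show that every sufficiently large set of coordinates can do this job.

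**Theorem 5:** Let U ⊂ [0,4] be a finite union of intervals with 0 < |U| ≤ 2, and put

$$D(a)=\int_0^{4-a}|1_U(v+a)-1_U(v)|\,dv.$$

For β > 0, the set E = {a ∈ [0,1] : D(a) ≤ β|U|} has measure at most 40β.

**Proof:** Suppose |E| > 40β. The set E is compact. Put τ = max E and N = ⌊4/τ⌋, so that N ≥ 4 and β < 1/(10N). Let $U_j=(U-j\tau)\cap[0,\tau)$. For i ≤ N and j < N we have $|U_i|\le|U_j|+D(\tau)$. Consequently

$$|U|/(2N)\le|U_j|\le1.1|U|/N\le0.7\tau\qquad(j<N).$$

Regard these sets as subsets of the circle ℝ/τℤ, and put

$$\tilde D(a)=\sum_{j=0}^{N-2}|U_j\,\triangle\,(U_j-a)|.$$

This function is subadditive. Its mean is $\sum_j2|U_j|(1-|U_j|/\tau)\ge|U|/5$. A rotation by a ∈ E is a translation by a, followed where necessary by a translation by −τ. So $\tilde D(a)\le D(a)+D(\tau)\le2\beta|U|$ on E.

Raikov's inequality (1939) states that |E₁+E₂| ≥ min(τ, |E₁|+|E₂|) for nonempty compact subsets of this circle. Every point of the circle is thus a sum of ⌈τ/|E|⌉ ≤ 2/|E| elements of E. It follows that |U|/5 ≤ 4β|U|/|E|, a contradiction. ∎

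Fix the scales

$$\eta=n^{-20},\qquad\varepsilon=\sigma\eta^2,\qquad\rho=\eta^{20},\qquad\omega=\eta^{21}.$$

**Theorem 6:** There is an integer s with $\sqrt n\ln^2n\le s=O(\sqrt{n/\sigma}\ln^2n)$ such that, under (M), the following holds with probability at least 1−1/n. Every index set S of size at least s has $\|c_S\|_1\ge100$, and every $w\in[0.4,0.6]^S$ is within ω, in the maximum norm, of

$$\mathrm{Conv}\{x\in B^S:|c_S(x-w)|\le\omega\}.$$

**Proof:** *Growth.* Put $s_0=\lceil C\sqrt{n/\sigma}\ln n\rceil$ with C large. We may assume s₀ ≤ n, since otherwise the statement is empty. Let π = s₀/(100n) and β = σπ/80. Given an interval U₀ ⊂ [0,4] of length ω/20 and indices $i_1<\dots<i_{s_0}$, define

$$U_r=(U_{r-1}+\{0,\pm c_{i_r}\})\cap[0,4].$$

Step r adds measure at least $D(|c_{i_r}|)/2$, with D formed from $U_{r-1}$. Call the step idle if $|U_{r-1}|\le2$ and $|U_r|\le(1+\beta/2)|U_{r-1}|$. By Theorem 5, it is idle with conditional probability at most π.

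If $|U_{s_0}|\le2$, the number of steps that are not idle is at most

$$\ln(40/\omega)/\ln(1+\beta/2)\le s_0/\ln n.$$

Since π ≥ 1/n, the probability that this happens for some choice of indices is at most

$$\binom n{s_0}2^{s_0}\pi^{s_0(1-1/\ln n)}\le(2e^2/100)^{s_0}\le e^{-s_0}.$$

Let $t_j=(\omega/2)(3/2)^j$ for 0 ≤ j ≤ J, where J is the first index with $t_J\ge2$. Apply the estimate to the intervals U₀ with left endpoints $0,t_0,\dots,t_J$. With probability at least 1−1/n, all the final sets have measure greater than 2. Assume this from now on.

*Dense subset sums.* Any two final sets intersect. Using two disjoint index sets, we see that any 2s₀ costs have a {0,±1}-combination $v_j$ with $|v_j-t_j|\le\omega/20$.

Among any s₁ = 2(J+1)s₀ costs we can therefore realize $v_0,\dots,v_J$ on disjoint supports. They satisfy 0 < v₀ ≤ ω, $0<v_{j+1}\le2v_j$ and $v_J\ge1$. By induction $v_{j+1}\le v_0+\sum_{i\le j}v_i$, so their subset sums have gaps at most ω. Selecting the positive or the negative support of each $v_j$ gives a translate of these sums. Thus any s₁ costs have subset sums with gaps at most ω across some unit interval. In particular their absolute values add up to at least 1.

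Now let S′ have at least 100s₁ elements, and put $\Lambda=\|c_{S'}\|_1\ge100$. Its s₁ costs of least absolute value have total size at most Λ/100. The subset sums of the others have gaps at most 1. Combining the two, the values $c_{S'}(x-\frac12\mathbf 1)$ come within ω of every point of [−0.49Λ, 0.49Λ].

*Prescribing the mean.* Take s = 1000s₁ and divide S into ten groups of size at least 100s₁. Given $w\in[0.1,0.9]^S$, choose one group uniformly at random.

Round w outside this group, preserving its mean and changing its cost by at most 1. This is possible because a vertex of a hyperplane section of a cube has at most one fractional coordinate. Then fill the chosen group with binary values so that the total cost is within ω of $c_Sw$. This is possible because 0.4Λ+1 ≤ 0.49Λ. The resulting random point has mean within 0.09 of w in each coordinate.

Finally let $w\in[0.4,0.6]^S$, and let K be the hull in the statement. Project K along $\mathrm{sign}(c_S)$ onto the hyperplane $c_Sx=c_Sw$, obtaining K′. No coordinate moves by more than ω. Put $V=\{v:c_Sv=0,\ \|v\|_\infty\le0.1\}$. The construction above, applied to each w+v, gives w+V ⊂ K′+V. Comparing support functions gives w ∈ K′. ∎

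Call c *regular* if it has the property in Theorem 6. Divide each cost interval into parts of length ε and write c = c′+εξ, where c′ lists the left endpoints. Given c′, the vector ξ is uniform on [0,1]ⁿ. We may thus choose points using c′ and still apply Theorem 3.

**Theorem 7:** Fix c′, y ∈ [0,1]ⁿ and δ with $n^{4s}e^{-h(y)}\le\delta\le\rho$. Outside an event of conditional probability at most η, every regular c has the following property. For all l with |l−cy| ≤ η, except a set of measure at most η², the polytope K(l,δ) contains a point p with

$$|p_i-y_i|\le C\eta\,m_i(y)\quad\text{for all }i.$$

**Proof:** *Decomposition.* Order the coordinates by decreasing $|c'_i|$. By (2), $\sum_i m_i(y)\ge s$. Let J be the shortest initial segment on which this sum reaches s. By (2) again, $h(y_J)\le1+(s+1)\ln n$.

For each i ∈ J choose an interval, [0,½] or [½,1], containing $y_i$. Consider the polytope of points v that have their J-coordinates in these intervals, agree with y outside J, and satisfy

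$$c'v=c'y,\qquad\sum_{i\in J}m_i(v)=\sum_{i\in J}m_i(y).$$

Write y as a convex combination of at most n+1 of its vertices. Each $m_i$ is affine on the polytope. It is therefore enough to find, for each of these vertices v, a point p ∈ K(l,δ) with $|p_i-v_i|\le C\eta\,m_i(v)$.

Fix such a v. At most two of its J-coordinates lie outside {0,½,1}. So $S=\{i\in J:v_i=\frac12\}$ has at least s elements. Let I be the complement of S, and let X have the product law $\mu=\prod_{i\in I}\mu_i$ with mean $v_I$.

*Truncation.* Put

$$\iota(x)=\sum_{i\in I}\min\{-\ln\mu_i(x_i),\ \ln n\}.$$

Since m ln(1/(nm)) ≤ 1/n, we have $\mathbb E\iota(X)\ge h(y)-(s+1)\ln n-2$. Let U be the set of x in the support of μ such that

$$\iota(x)\ge h(y)-2s\ln n,\qquad|c'_I(x-v_I)|\le3+\|c'_S\|_1/\ln n.$$

Outside J we have $|c'_i|\le\|c'_S\|_1/s$. Hoeffding's inequality gives

$$\Pr[X\notin U]\le3e^{-\ln^2n}\le\omega,$$

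even conditionally on the value of any one coordinate. The term 3 in the definition of U allows for that coordinate and the two exceptional ones.

Let φ₀ = 1, and let $\varphi_i(x)=(x_i-v_i)/m_i(v)$ for the fractional coordinates i ∈ I. For these i,

$$\mu(x)|\varphi_i(x)|\le\prod_{j\ne i}\mu_j(x_j)\le ne^{-\iota(x)}.$$

Hence each $\nu_i=1_U\,\mu\,\varphi_i$ satisfies $\sum|\nu_i|\le2$ and $\max|\nu_i|\le n^{2s+1}e^{-h(y)}$. Moreover

$$\sum\nu_0=1+O(\omega),\qquad\sum\nu_i=O(\omega)\quad(i\ne0).\tag{4}$$

The functions $\nu_i$ do not depend on ξ. Put $a(x)=c_I(x-v_I)$ and

$$R_i(r)=\sum_x\nu_i(x)\,(\chi_\delta-\chi_\rho)(a(x)-r).$$

Theorem 3 gives $\mathbb E\|R_i\|_2^2=O(n^2\eta^{16})$, since the translation by $c_Iv_I$ does not affect the norm. Each $R_i$ is supported in an interval of length n+1. By the Cauchy–Schwarz and Markov inequalities, with probability at least 1−η,

$$\sum_v\sum_i\|R_i\|_1\le\eta^6.\tag{5}$$

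*Absorption.* Fix a regular c satisfying (5), and put $M=\|c_S\|_1/10\ge10$. Then |a(x)| ≤ M−1 on U. For $x'\in B^S$ write $b(x')=c_S(x'-\frac12\mathbf 1)$. For |u| ≤ M, Theorem 6 provides a random $Y_u\in B^S$ with

$$|b(Y_u)-u|\le2\omega,\qquad\Big\|\mathbb EY_u-\tfrac12\mathbf 1-u\,\frac{\mathrm{sign}(c_S)}{\|c_S\|_1}\Big\|_\infty\le2\omega.$$

The factor 2 lets us take its law piecewise constant in u.

Put t = l−cv, so that |t| ≤ 2η. Define a nonnegative weight on $U\times B^S$ by

$$\Phi(x,x')=\mu(x)\,\chi_\delta\big(a(x)+b(x')-t\big)\int_{-M}^M\Pr[Y_u=x']\,du.$$

It is supported on points whose cost is in [l, l+δ]. We evaluate the sums of Φ against $\varphi_i(x)$ and against $x'_j-\frac12$ by making two replacements.

First replace $\chi_\delta$ by $\chi_\rho$. Each sum changes by at most

$$\sum_i\int_{-M}^M\mathbb E\,|R_i(t-b(Y_u))|\,du.$$

The integral of this bound over t is $2M\sum_i\|R_i\|_1$. By (5), the bound is at most η for all the vertices v at once, outside a set of l of measure nη⁵ ≤ η².

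Next replace $b(Y_u)$ by u inside $\chi_\rho$. For each x this alters the integrand by at most a multiple 1/ρ of its weight, on a set of u of measure at most 8ω. Each sum changes by O(ω/ρ) = O(η).

Now $\chi_\rho(a(x)+u-t)$ is a probability density in u, supported in [−M,M], with mean t−a(x)+ρ/2. The sums against $\varphi_i$ have become those in (4). The sum against $x'_j-\frac12$ has become

$$\frac{\mathrm{sign}(c_j)}{\|c_S\|_1}\sum_{x\in U}\mu(x)\big(t-a(x)+\rho/2\big)+O(\omega).$$

This is O(η), because $\mathbb Ea(X)=0$, |a| ≤ n and Pr[X ∉ U] ≤ ω.

So Φ has mass 1+O(η), and all the other sums are O(η). Its barycentre is the required point p. ∎

We come to the main result.

**Theorem 8:** Under (M), with probability 1−O(1/n),

$$H(z)-C\sqrt{n/\sigma}\,\ln^3n\ \le\ \ln T(z)\ \le\ H(z)+2\ln n+C$$

holds for z = z* and, simultaneously, for every z ∈ [z₀+n⁻¹⁰, z*].

**Proof:** The upper bound follows from Theorem 1 and (3).

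For the lower bound, condition on c′. Consider the multiples t of n⁻¹¹ in [−n,n] for which c′y varies by at least n⁻¹⁰/2 on

$$G'=\{y\in P:c'y\le t\}.$$

On G′, let y* maximize h, and let y⁺ and y⁻ maximize and minimize c′y. Put

$$y=\Big(1-\frac1n\Big)y^*+\frac{y^++y^-}{2n},\qquad g=\frac{y^+-y^-}{2n},\qquad\delta=n^{4s}e^{1-h(y^*)}.$$

Then y±g ∈ G′, which implies $|g_j|\le m_j(y)$. Also c′g ≥ n⁻¹¹/4. For each fractional coordinate i of y, with unit vector $e_i$, define

$$y^{\pm i}=y\pm n^{-13}m_i(y)\Big(e_i-\frac{c'_i}{c'g}\,g\Big).$$

These points have the same c′-cost as y, and $|y^{\pm i}_j-y_j|\le3n^{-2}m_j(y)$. By concavity, $h(y^{\pm i})\ge h(y^*)-1$.

Whenever δ ≤ ρ, apply Theorem 7 to every $y^{\pm i}$. There are O(n¹³) applications over all t. So with probability 1−O(1/n), c is regular and all of them succeed.

For such a t, there is a set E ⊂ [cy−η/2, cy+η/2] of measure at least η/2 that avoids all the exceptional sets. For l ∈ E, the polytope K(l,δ) contains an approximation to each $y^{\pm i}$. All of these agree with y in its binary coordinates.

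From each approximation subtract y and the displayed multiple of g, and divide each fractional coordinate j by $m_j(y)$. We obtain the vectors $\pm n^{-13}e_i$, with an error O(η) in each coordinate. Their hull contains the origin, since on one of them any nonzero linear form w takes a value at least

$$n^{-13}\|w\|_\infty-O(\eta)\|w\|_1>0.$$

Thus K(l,δ) contains a point y+θg. Its cost is within η of cy, and cg ≥ n⁻¹¹/5. So |θ| ≤ 1, and the point belongs to P. Note also that E lies strictly between c(y−g) and c(y+g).

Given z ∈ [z₀+n⁻¹⁰, z*], choose t ∈ [z−2n⁻¹¹, z−n⁻¹¹]. Since 0 ≤ (c−c′)x ≤ nε on the cube, G(t) ⊂ G′ ⊂ G(z). In particular t is among the values considered. By concavity,

$$h(y^*)\ge H(t)\ge(1-2/n)H(z)\ge H(z)-2.$$

If δ ≤ ρ, then E ⊂ [z₀,z), and Theorem 2 gives T(z) ≥ η/(2δ). If δ > ρ, then H(z) = O(s ln n). In both cases ln T(z) ≥ H(z)−O(s ln n).

It remains to treat z = z* when z*−z₀ < n⁻¹⁰. Put $\psi(c)=\min_Pcy$, a = n⁻⁴ and

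$$D_i=2\psi(c)-\psi(c+ae_i)-\psi(c-ae_i)\ge0.$$

As a function of $c_i$, ψ is concave with slopes in [0,1]. Hence $\int D_i\,dc_i\le a^2$ and $\mathbb ED_i\le a^2/\sigma$. So $\sum_i D_i\le n^{-5}$ with probability at least 1−1/n.

Using any y, y′ ∈ G(z*) as candidates in the two shifted problems gives

$$D_i\ge a|y_i-y'_i|-2n^{-10}.$$

Thus G(z*) lies within ℓ₁-distance 1 of an optimal binary point. By (2), H* ≤ 1+ln n, and the lower bound is trivial. ∎

One consequence needs only the gap z*−z₀. Let y⁰ and x* be optimal for the relaxation and for the binary problem. Since $h(y)\ge2\ln2\sum_i m_i(y)$, their midpoint has entropy at least ‖y⁰−x*‖₁ ln 2 ≥ (z*−z₀) ln 2. Under (M), with probability 1−O(1/n), we therefore have

$$T\ge2^{\,z^*-z_0-O(\sqrt{n/\sigma}\,\ln^3n)}.$$

The error term of Theorem 8 cannot be reduced by more than its logarithmic factor.

**Theorem 9:** Let n be even and $P=\{y\in[0,1]^n:\sum y_i\ge(n-1)/2\}$. Let the costs be independent and uniform on [½, ½+σ], where 1/n ≤ σ ≤ ½. With probability 1−o(1),

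$$T=O(n^2)\qquad\text{and}\qquad H^*\ge\tfrac14\sqrt{n/\sigma}.$$

**Proof:** A random binary point with mean in P has at least n/2 ones, and so is feasible, with probability at least 1/(n+2). By (1), $z^*-l_k$ contracts by the factor 1−1/(n+2). By (3), it falls below Δ in O(n²) steps, and the next bound is z*.

The optimum selects the n/2 cheapest items. Let $j=\lfloor\frac14\sqrt{n/\sigma}\rfloor$. Change to ½−1/(4j) the coordinates of the 2j items of middle rank. The new point y lies in P, and cy ≤ z*+jθ−¼, where θ is the spread of these 2j costs.

The ratio θ/σ has a beta distribution with mean (2j−1)/(n+1) and variance at most 2j/n². So θ ≤ 4jσ/n with probability 1−O(1/j). In that case y ∈ G(z*), and h(y) = (2 ln 2−o(1))j. ∎

## 3. THE DIAGONAL IN BINARY QUADRATIC CONSTRAINED PROBLEMS

In this section the preceding results are applied to a feasible problem

$$\text{(BQP)}\qquad\min\{cx: Ax\le b,\ \ q(x)=q_0+dx+xQx\le0,\ \ x\in B^n\},$$

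where Q is symmetric. Call λ ∈ ℝⁿ *admissible* if Q+Diag(λ) is positive semi-definite. Each admissible λ gives a convex relaxation with the same binary points:

$$q_\lambda(y)=q(y)+\sum_i\lambda_i(y_i^2-y_i),\qquad P_\lambda=\{y\in[0,1]^n:Ay\le b,\ q_\lambda(y)\le0\}.$$

This device goes back to Hammer and Rubin (1970). Bárcia and Coelho suggest a dominant diagonal. For quadratic objectives, Billionnet and Elloumi (2007) choose the diagonal that maximizes the initial bound. For the length of the sequence, the appropriate criterion is entropy.

Let $\hat P$ be the intersection of the sets $P_\lambda$ over all admissible λ, and put

$$\hat H=\max\{h(y):y\in\hat P,\ cy\le z^*\}.$$

By a *diagonal rule* we mean any way of choosing admissible vectors λ, with full knowledge of c and possibly anew at each iteration. The sequence starts from the value of one of the relaxations $P_\lambda$.

**Theorem 10:** Fix the constraints of (BQP) and draw the costs as in (M). With probability 1−O(1/n):

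(a) every diagonal rule has $\ln T\ge\hat H-C\sqrt{n/\sigma}\,\ln^3n$;

(b) some admissible λ, depending on c but kept throughout, has $\ln T\le\hat H+2\ln n+C$.

**Proof:** (a) Every $P_\lambda$ contains $\hat P$. By (1) and induction, the sequence of any rule is termwise at most the sequence for $\hat P$. This set does not depend on c, so Theorem 8 applies.

(b) The compact convex set

$$Y=\{y\in[0,1]^n:Ay\le b,\ cy\le z^*,\ h(y)\ge\hat H+1\}$$

is disjoint from $\hat P$. If Y is empty, take any admissible λ. Otherwise finitely many open sets $\{q_\lambda>0\}$ cover Y. By the minimax theorem, a convex combination of the corresponding convex functions is positive on Y. This combination is again some admissible $q_\lambda$. In either case $P_\lambda$ has $H^*\le\hat H+1$. Apply Theorem 1 and (3). ∎

Changing the diagonal during the run therefore gains at most the error term. The initial choice, however, can matter a great deal. Take the single constraint $(n-\sum x_i)^2\le0$, with costs uniform on [0,1]. With λ = 0 the relaxation is exact and T = 1.

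A dominant diagonal requires $\lambda_i\ge n-2$. Then $P_\lambda$ contains $P_{(n-2)\mathbf 1}$, which contains the point with all coordinates n/(2n−2). By Theorem 8, with high probability every dominant diagonal has $T\ge2^{n-O(\sqrt n\ln^3n)}$.

In the last example no diagonal helps, however small the perturbation.

**Theorem 11:** Divide n = 3m variables into triples with sums $t_1,\dots,t_m$, and impose the single constraint

$$q(x)=\sum_{j=1}^m(t_j-2)(4t_j-5)\le0.$$

Let c = **1**+σξ, with ξ uniform on [0,1]ⁿ and 0 < σ ≤ 1/(2n). With probability at least 1−1/n, every diagonal rule has T ≥ 2ⁿ/n⁴². Dualizing q directly, without variable splitting, gives z* in one iteration.

**Proof:** At $t_j=0,1,2,3$ the summand equals 10, 1, 0, 7. So q is 0 at feasible binary points and at least 1 at the others. The multiplier 2n makes the direct dual exact. The unperturbed optimum is 2n/3.

Let λ be admissible. Testing Q+Diag(λ) on $e_i-e_{i'}$ gives $\lambda_i+\lambda_{i'}\ge0$ within each triple. Hence the three values of λ in a triple have a nonnegative sum.

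The part of $q_\lambda$ belonging to one triple is thus at most −½ at the centre of [0,1]³. It is convex and at most 10 on that cube. At maximum-norm distance r from the centre it is therefore at most −½+21r.

If p is a point of the cube within Euclidean distance $8\sqrt{\ln n}$ of ½**1**, it follows that

$$q_\lambda(p)\le-m/2+168\sqrt{m\ln n}<0,\qquad\sum_ip_i\le n/2+8\sqrt{n\ln n}\le2n/3-1.$$

Theorem 4(a) applies to $\hat P$, with y = ½**1** and W = 1. The comparison in the proof of Theorem 10(a) extends the bound to every rule. ∎

## 4. CONCLUSIONS

Under the random costs (M), the length of the bound improving sequence is governed by the entropy of the relaxed solutions that cost no more than the optimum. This holds for every fixed feasible convex constraint set, with an error term that is optimal up to a factor ln³n. For a quadratic constraint, one well chosen diagonal attains the best exponent to the same accuracy. Variable splitting simplifies the subproblems, but it can turn one iteration into 2ⁿ/poly(n).

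The lower bounds concern random perturbations, and we make no claim about perturbations designed for a particular instance. It also remains open whether the factor ln³n can be removed.
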